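\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{xcolor}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=teal, citecolor=teal, urlcolor=purple}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}

\title{Weighted Conformal Clustering via One Extra Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
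Weighted conformal clustering, due to Nath, Hur, and Allen, attaches a confidence set to the cluster label of a new observation. Their main theorem bounds the loss of coverage by the total variation error of an estimated conditional label law. The original proof treats the sample as non-exchangeable: it derives a joint density, sums it over permutations, and identifies the law of the test point given the unordered sample. We give a short, self-contained proof that has none of these steps. We draw one extra label, for the test point, from the clustering fit that the algorithm has already computed. The weight--score pairs are then exchangeable, and the theorem follows from a sum over the $K$ values of that label and an average over the sample index. The argument covers hard clustering, gives a slightly stronger bound, and adapts to the oracle procedure. We also show that clipping the weights, as is done in practice, can invalidate the bound, and we prove a corrected bound for clipped weights.
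\end{abstract}

\section{Introduction}
\label{sec:intro}
A clustering algorithm tells its user which group an observation belongs to, but seldom how far that answer can be trusted. A confidence set for the label supplies this information by listing the groups that the data do not rule out. In supervised problems, conformal prediction \cite{vovk2005} builds such sets from labeled examples that are exchangeable with the test example. In clustering, the only labels available are those the algorithm produces. They depend on the whole sample, and they need not follow the law of the latent label we wish to cover.

Hur, Nath, and Allen \cite{hur2026} calibrated on randomly drawn cluster labels and bounded the undercoverage by a consistency term and a stability term. Nath, Hur, and Allen \cite{nath2026} then removed the stability term by clustering the calibration and test covariates together and weighting the scores, in the spirit of \cite{tibshirani2019}. Their main result, Theorem 2 of \cite{nath2026}, says that the coverage falls short of $1-\alpha$ by at most the mean total variation error of the estimated label probabilities.

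The proof in \cite{nath2026}, the only one we know, goes through conformal prediction for arbitrary joint distributions \cite{prinster2024,angelopoulos2024}. That theory rests on the conditional law of the test point given the unordered sample, which \cite{nath2026} derives for finite spaces and takes from \cite{angelopoulos2024} in general. To apply it, one writes down the joint density of all covariates and labels, evaluates it at every reordering, and reduces the resulting permutation weights to those of the algorithm. A total variation lemma from \cite{hur2026} finishes the argument. The unified framework of Barber and Tibshirani \cite{barber2025} packages the general steps, but its user must still identify the conditional law of the ordering.

In this paper, we show that this conditional law is never needed. The algorithm clusters the test covariate along with the others, yet draws no label for it. If we draw that label, the labeled sample is exchangeable in the ordinary sense. The weight of the extra label converts its law into the estimated label law, so the only computation left concerns a single variable with $K$ values.

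The tools we use have precedents. The closest is Harrison's proof that corrected importance sampling p-values are valid \cite{harrison2012}, from which we take the idea of changing measure to an exchangeable sample and then averaging over the index. See \cite[Appendix A.1.3]{nair2023} for a comparison of that idea with conditioning, and \cite{pournaderi2026} for a related treatment of covariate shift. Harrison's theorems assume i.i.d.\ draws from a proposal that dominates the target, so they do not apply here as stated: our labels are dependent through a fit that involves the test covariate, and domination can fail for hard clustering. In place of his inequality for weighted ranks, we compare all scores with one symmetric threshold, as in the usual unweighted proof \cite[Section 2.1]{barber2025}. Giving the test point a synthetic label is familiar when the labeling rule is fitted on separate data, as in \cite{leclerc2026}. Paying for estimated weights in total variation goes back to Lei and Cand\`es \cite{lei2021}. No result of these papers is assumed below.

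\paragraph{Our Contribution} First, we reduce the main theorem of \cite{nath2026} to ordinary exchangeability, with no added hypothesis. The proof consists of Lemma~\ref{lem:average} and Appendix~\ref{sec:proof_main}, and it allows the label permutation in the error term to depend on the training data. Second, we obtain the oracle guarantee of \cite{nath2026} from the same lemma. Finally, we analyze the clipped weights used in the implementation of \cite{nath2026}, which the original proof does not address.

\section{One Extra Label: Coverage Guarantees}
\subsection{Problem Formulation}
The setting is that of \cite{hur2026,nath2026}. Covariates and latent labels are i.i.d.\ from a distribution $P^\ast$ on $\R^p\times[K]$, where $[K]=\{1,\ldots,K\}$, and the labels are never observed. Write $P_X^\ast$ for the covariate law and $p^\ast(\cdot\mid x)$ for the conditional label law. The sample is split, independently of its values, into a training part and a calibration part. We number the calibration covariates $X_1,\ldots,X_m$, put $N=m+1$, and denote the independent test pair by $(X_N,Y_N^\ast)\sim P^\ast$. All maps are assumed measurable.

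\begin{definition}[Stochastic clustering \cite{hur2026,nath2026}]
A stochastic clustering algorithm $\cA$ takes an unordered sample $\cD$ and assigns to each $x\in\cD$ a probability vector $\cA_\cD(x)$ on $[K]$. Cluster labels are drawn independently from these vectors. Hard clustering is the case in which each vector is a point mass.
\end{definition}

The \emph{training stage} clusters the training part and returns a soft classifier $\hat\pi$, a real-valued score $s(x,y)=s((x,y);\hat\pi)$, and an estimated conditional label law $\hat p(\cdot\mid x)$. How these are obtained will not matter. We count any independent seed for initialization or tie-breaking as part of this stage.

Each procedure below defines a random map $\hat\cC\colon\R^p\to2^{[K]}$, built from the observed covariates and auxiliary random numbers and hence independent of the test pair. Since the names of the clusters are arbitrary, coverage is measured after the oracle alignment $\hat\sigma_o^\ast$, which maximizes $P^\ast\{(x,y):\sigma(y)\in\hat\cC(x)\}$ over the set $\cS_K$ of permutations $\sigma$ of $[K]$. For any permutation $\sigma$ determined by the training stage, this definition and the independence of the test pair give
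\begin{equation}
\label{eq:align}
\P\bigl(\hat\sigma_o^\ast(Y_N^\ast)\in\hat\cC(X_N)\bigr)\ge\P\bigl(\sigma(Y_N^\ast)\in\hat\cC(X_N)\bigr).
\end{equation}

Both procedures use the same inclusion rule. Given calibration scores $S_1,\ldots,S_m$ and nonnegative weights $v_1,\ldots,v_N$, which may depend on the candidate label $y$,
\begin{equation}
\label{eq:rule}
y\in\hat\cC(X_N)\quad\Longleftrightarrow\quad s(X_N,y)\le\mathsf{Q}_{1-\alpha}\left(\frac{\sum_{i=1}^m v_i\delta_{S_i}+v_N\delta_\infty}{\sum_{i=1}^N v_i}\right).
\end{equation}
Here $\alpha\in(0,1)$, and $\mathsf{Q}_{1-\alpha}$ is the quantile of Definition~\ref{def:quantile}. If all the weights vanish, either decision is allowed.

\subsection{Prelude: The Oracle-Weighted Procedure}
The oracle procedure (Algorithm 0 of \cite{nath2026}) knows $p^\ast$ and clusters the calibration covariates alone. Let $\cD^{-i}$ be the sample $X_1,\ldots,X_N$ with $X_i$ removed. The procedure draws $Y_j$ from $\cA_{\cD^{-N}}(X_j)$ and sets $S_j=s(X_j,Y_j)$ for $j\le m$. It then applies \eqref{eq:rule} with $v_i=q_i(Y_1,\ldots,Y_m,y)$, where
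\[
q_i(y_1,\ldots,y_N)=p^\ast(y_i\mid X_i)\prod_{j\ne i}\bigl[\cA_{\cD^{-i}}(X_j)\bigr]_{y_j},\qquad i=1,\ldots,N.
\]

\begin{theorem}[Oracle weights; Theorem 1 of \cite{nath2026}]
\label{thm:oracle}
The oracle procedure satisfies $\P(\hat\sigma_o^\ast(Y_N^\ast)\in\hat\cC(X_N))\ge1-\alpha$.
\end{theorem}

We prove this in Appendix~\ref{sec:proof_oracle} by reweighting uniformly random labels. The main theorem does not depend on it.

\subsection{The Estimated-Weight Procedure}
The practical procedure of \cite{nath2026} uses $\hat p$ instead of $p^\ast$, and one clustering fit instead of $N$. Algorithm~\ref{alg:main} restates it in terms of the aligned labels $L_i$.

\begin{algorithm}[!htbp]
\caption{Augmented weighted conformal clustering (Algorithm 1 of \cite{nath2026})}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Training output $\hat\pi,s,\hat p$; calibration covariates $X_1,\ldots,X_m$; test covariate $X_N$; level $\alpha$.
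\STATE Fit $\cA$ to $\cD=\{X_1,\ldots,X_N\}$, and draw $Y_i$ from $\cA_\cD(X_i)$ for $i\le m$.
\STATE For a metric $\ell$ on probability vectors, let $\hat\sigma$ minimize $\sum_{i=1}^N\ell\bigl((\hat\pi(X_i)_{\sigma(k)})_{k\in[K]},\cA_\cD(X_i)\bigr)$ over $\sigma\in\cS_K$. Break ties without regard to the order of the observations.
\STATE Put $L_i=\hat\sigma(Y_i)$ and $S_i=s(X_i,L_i)$ for $i\le m$, and $a_i(y)=[\cA_\cD(X_i)]_{\hat\sigma^{-1}(y)}$ for $i\le N$.
\STATE For each $y\in[K]$, apply \eqref{eq:rule} with
\begin{equation}
\label{eq:weights}
v_i=\frac{\hat p(L_i\mid X_i)}{a_i(L_i)}\quad(i\le m),\qquad v_N=\frac{\hat p(y\mid X_N)}{a_N(y)}.
\end{equation}
\RETURN $\hat\cC(X_N)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Zero denominators]
\label{rmk:zero}
Given the covariates, $L_i$ has law $a_i$, so $a_i(L_i)>0$ almost surely. The test denominator can vanish. If $a_N(y)=0<\hat p(y\mid X_N)$, then $v_N=\infty$, all the normalized mass sits at $\infty$, and $y$ is included. The permutation weights in the proof of \cite{nath2026} give the same answer, because there every calibration weight has $a_N(y)$ as a factor. If the ratio is $0/0$, either decision is allowed. Clipping the denominators changes the procedure; we treat it in Section~\ref{sec:examples} and Appendix~\ref{sec:clipping}.
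\end{remark}

For $\sigma\in\cS_K$, let $(\sigma\circ p^\ast)(y\mid x)=p^\ast(\sigma^{-1}(y)\mid x)$, and define the estimation error
\[
\Delta(\sigma)=\int d_{\mathrm{TV}}\bigl(\hat p(\cdot\mid x),(\sigma\circ p^\ast)(\cdot\mid x)\bigr)\,dP_X^\ast(x),
\]
where $d_{\mathrm{TV}}(\mu,\nu)=\max_{B\subseteq[K]}|\mu(B)-\nu(B)|$. This is a function of the training stage, over which $\E_{tr}$ takes the expectation.

\begin{theorem}[Estimated weights]
\label{thm:main}
The output of Algorithm~\ref{alg:main} satisfies
\[
\P\bigl(\hat\sigma_o^\ast(Y_N^\ast)\in\hat\cC(X_N)\bigr)
\;\ge\;1-\alpha-\E_{tr}\min_{\sigma\in\cS_K}\Delta(\sigma)
\;\ge\;1-\alpha-\min_{\sigma\in\cS_K}\E_{tr}\,\Delta(\sigma).
\]
\end{theorem}

The rightmost bound is Theorem 2 of \cite{nath2026}. The proof is in Appendix~\ref{sec:proof_main}, and its idea is as follows. Draw the missing label $L_N$ from $a_N$, and give every point, including the test point, the weight $W_i=\hat p(L_i\mid X_i)/a_i(L_i)$ and the score $S_i=s(X_i,L_i)$. If $T$ is the weighted $(1-\alpha)$-quantile of all $N$ scores, then
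\[
\E\sum_{y\notin\hat\cC(X_N)}\hat p(y\mid X_N)
=\E\bigl[W_N1\{L_N\notin\hat\cC(X_N)\}\bigr]
\le\frac1N\,\E\sum_{i=1}^NW_i1\{S_i>T\}\le\alpha.
\]
So the excluded labels carry expected mass at most $\alpha$ under $\hat p$. Measuring them with $\sigma\circ p^\ast$ instead adds at most $\Delta(\sigma)$.

\section{Examples}
\label{sec:examples}

\paragraph{Arbitrary Cluster Names} The two bounds in Theorem~\ref{thm:main} can be far apart. Suppose that the latent label is a function of the covariate, and that training recovers the clusters exactly but names them in random order. Thus $\hat p=\tau\circ p^\ast$ with $\tau$ uniform on $\cS_K$. Then $\E_{tr}\Delta(\sigma)=1-1/K$ for every fixed $\sigma$, while $\Delta(\tau)=0$. The rightmost bound is $1/K-\alpha$, and the middle bound is $1-\alpha$.

\paragraph{Hard Clustering with Clipped Weights} For numerical stability, Remark 2 of \cite{nath2026} raises any denominator below $\epsilon=10^{-6}$ to $\epsilon$, and sets a weight to $1$ when its numerator and denominator are both below $\epsilon$. Neither bound in Theorem~\ref{thm:main} holds in general after this change.

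Take $K=2$ and $X$ uniform on $[-1,1]$. Let $g(x)=1$ for $x<0$ and $g(x)=2$ otherwise, and let $p^\ast(g(x)\mid x)=3/4$. Suppose $\cA$ always gives $x$ the hard label $g(x)$. Take $\hat\pi(x)=\hat p(\cdot\mid x)=p^\ast(\cdot\mid x)$, the score $s(x,y)=1-\hat\pi(x)_y$, and the $\ell_1$ metric for alignment. Then $\hat\sigma$ is the identity and $\Delta(\mathrm{id})=0$.

Every calibration point has score $1/4$ and weight $3/4$, so $g(x)$ is always included. The other label has score $3/4$ and clipped weight $1/(4\epsilon)$, which normalizes to $1/(1+3m\epsilon)$. It is excluded as soon as this number is at most $\alpha$. For $\alpha=0.1$ and $m\ge3\times10^6$, we get $\hat\cC(x)=\{g(x)\}$, and the aligned coverage is $0.75<0.9$. Appendix~\ref{sec:clipping} shows that the loss from clipping is small whenever $mK\epsilon$ is small.

\section{Discussion}
Augmented calibration was introduced in \cite{nath2026} to avoid repeated clustering fits. Our proof shows that it also leaves the sample one label short of being exchangeable, which is why no theory of non-exchangeable data is required. The proof uses nothing about the augmented fit or the alignment except their symmetry. Together they act as an importance sampling proposal for $\hat p$, and this explains why their accuracy does not appear in the bound. In particular, drawing $L_i$ directly from $\hat p(\cdot\mid X_i)$ gives unit weights and the same guarantee. The choice of proposal does affect the size of the sets, which we have not studied.

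\newpage
\appendix

\section{Weighted Quantiles of Exchangeable Pairs}

\begin{definition}
\label{def:quantile}
For a finitely supported probability measure $\mu$ on $\R\cup\{\infty\}$, put
\[
\mathsf{Q}_{1-\alpha}(\mu)=\min\{t\in\R\cup\{\infty\}:\mu((t,\infty])\le\alpha\}.
\]
This is the usual quantile: the first point at which the distribution function reaches $1-\alpha$.
\end{definition}

\begin{lemma}
\label{lem:average}
Let $(W_i,S_i)_{i=1}^N$ be exchangeable pairs in $[0,\infty)\times\R$. Let $R$ be the event that $W_N>0$ and
\[
S_N>\mathsf{Q}_{1-\alpha}\left(\frac{\sum_{i<N}W_i\delta_{S_i}+W_N\delta_\infty}{\sum_{i\le N}W_i}\right).
\]
Then $\E[W_N1_R]\le\alpha\,\E W_N$.
\end{lemma}

\begin{proof}
Let $T=\mathsf{Q}_{1-\alpha}\bigl(\sum_{i\le N}W_i\delta_{S_i}/\sum_{i\le N}W_i\bigr)$, with $T=\infty$ if all the weights vanish. Moving an atom to $\infty$ cannot lower a quantile, so $R\subseteq\{S_N>T\}$. Since $T$ is a symmetric function of the pairs, the variables $W_i1\{S_i>T\}$ all have the same expectation. Hence
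\[
\E[W_N1_R]\le\frac1N\,\E\sum_{i=1}^NW_i1\{S_i>T\}\le\frac{\alpha}{N}\,\E\sum_{i=1}^NW_i=\alpha\,\E W_N,
\]
where the second inequality is the definition of $T$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:oracle}}
\label{sec:proof_oracle}

\begin{proof}
Condition on the training stage, and write $X=(X_1,\ldots,X_N)$. Let $U$ be uniform on $[K]^N$ and independent of $X$. The pairs $(W_i,S_i)=(K^Nq_i(U),s(X_i,U_i))$ are exchangeable, since permuting the i.i.d.\ pairs $(X_i,U_i)$ permutes them in the same way. Given $X$, the vector $(Y_1,\ldots,Y_m,Y_N^\ast)$ has mass function $q_N$. So for every $h\ge0$,
\[
\E\,h(X,Y_1,\ldots,Y_m,Y_N^\ast)=\E[W_N\,h(X,U)].
\]
Taking $h=1$ gives $\E W_N=1$. Taking $h$ to be the indicator that the procedure excludes the last label gives $\P(Y_N^\ast\notin\hat\cC(X_N))=\E[W_N1_R]\le\alpha$, by Lemma~\ref{lem:average}. Average over the training stage and apply \eqref{eq:align} with $\sigma=\mathrm{id}$.
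\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof_main}

\begin{proof}
Condition on the training stage, and fix a permutation $\sigma$ minimizing $\Delta$. Let $\cG$ be the $\sigma$-field generated by $X_1,\ldots,X_N$ and $L_1,\ldots,L_m$. It determines the set $C=\hat\cC(X_N)$.

Given $\cG$, draw one extra label $L_N$ from $a_N$, and put
\[
W_i=\frac{\hat p(L_i\mid X_i)}{a_i(L_i)},\qquad S_i=s(X_i,L_i),\qquad i=1,\ldots,N.
\]
The fit $\cA_\cD$ and the alignment $\hat\sigma$ ignore the order of the i.i.d.\ covariates, so permuting the $X_i$ permutes the $a_i$ in the same way. Given the covariates, the $L_i$ are independent with laws $a_i$. The triples $(X_i,a_i,L_i)$ are therefore exchangeable, and so are the pairs $(W_i,S_i)$.

For each $y\in[K]$,
\begin{equation}
\label{eq:one_label}
\E\bigl[W_N1\{L_N=y\}\mid\cG\bigr]=\hat p(y\mid X_N)\,1\{a_N(y)>0\}.
\end{equation}
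Summing over all $y$ gives $\E W_N\le1$. For $y\notin C$ the indicator on the right can be dropped, because a label with $a_N(y)=0<\hat p(y\mid X_N)$ lies in $C$ (Remark~\ref{rmk:zero}). Also, the weights \eqref{eq:weights} for the candidate $y=L_N$ are exactly $W_1,\ldots,W_N$, so $\{W_N>0,\ L_N\notin C\}$ is the event $R$ of Lemma~\ref{lem:average}. Summing \eqref{eq:one_label} over $y\notin C$ thus gives
\begin{equation}
\label{eq:excluded}
\E\sum_{y\notin C}\hat p(y\mid X_N)=\E[W_N1_R]\le\alpha.
\end{equation}

The calibration labels are drawn using the covariates only, so $Y_N^\ast$ has law $p^\ast(\cdot\mid X_N)$ given $\cG$. By the definition of $d_{\mathrm{TV}}$ and \eqref{eq:excluded},
\[
\P\bigl(\sigma(Y_N^\ast)\notin C\bigr)=\E\sum_{y\notin C}(\sigma\circ p^\ast)(y\mid X_N)\le\alpha+\Delta(\sigma).
\]
Averaging over the training stage and applying \eqref{eq:align} proves the first inequality of the theorem. The second holds because the expectation of a minimum is at most the minimum of the expectations.
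\end{proof}

\section{Additional Results}
\label{sec:clipping}

\paragraph{Clipped Weights} The effect of weight clipping on coverage has been studied under covariate shift \cite{wang2026,pournaderi2026}. Here it can be bounded directly, because Lemma~\ref{lem:average} does not require the weights to be likelihood ratios. For $\epsilon\in(0,1)$, the clipping rule of \cite{nath2026} replaces \eqref{eq:weights} by $v_i=\omega_i(L_i)$ for $i\le m$ and $v_N=\omega_N(y)$, where
\[
\omega_i(y)=
\begin{cases}
1&\text{if }\hat p(y\mid X_i)<\epsilon\text{ and }a_i(y)<\epsilon,\\
\hat p(y\mid X_i)/\max\{a_i(y),\epsilon\}&\text{otherwise.}
\end{cases}
\]

\begin{proposition}
With clipped weights, the bounds of Theorem~\ref{thm:main} hold with $\alpha$ replaced by
\[
\alpha_\epsilon=\alpha\,(1+K\epsilon)\left(1+\frac{mK\epsilon}{1-\alpha}\right).
\]
\end{proposition}

\begin{proof}
Use the setup of Appendix~\ref{sec:proof_main} with $W_i=\omega_i(L_i)$. The pairs $(W_i,S_i)$ remain exchangeable, and it suffices to bound the left side of \eqref{eq:excluded} by $\alpha_\epsilon$. In both cases of the definition of $\omega_N$,
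\[
a_N(y)\,\omega_N(y)\le\hat p(y\mid X_N)+\epsilon
\qquad\text{and}\qquad
\hat p(y\mid X_N)\le\bigl(a_N(y)+\epsilon\bigr)\,\omega_N(y).
\]
The first inequality gives $\E W_N\le1+K\epsilon$. If $y\notin C$ and $\omega_N(y)>0$, the quantile in \eqref{eq:rule} is finite, so the normalized mass at $\infty$ is at most $\alpha$. Hence every $y\notin C$ satisfies $\omega_N(y)\le\frac{\alpha}{1-\alpha}\sum_{i\le m}W_i$. Summing the second inequality over $y\notin C$ and using Lemma~\ref{lem:average}, we obtain
\[
\E\sum_{y\notin C}\hat p(y\mid X_N)
\le\E[W_N1_R]+\frac{K\epsilon\alpha}{1-\alpha}\sum_{i\le m}\E W_i
\le\alpha\left(1+\frac{mK\epsilon}{1-\alpha}\right)\E W_N\le\alpha_\epsilon.\qedhere
\]
\end{proof}

The MNIST study of \cite{nath2026} has $K=10$, $m=4500$, and $\alpha=0.1$. With $\epsilon=10^{-6}$, these values give $\alpha_\epsilon<0.1051$, so clipping weakens the guarantee by about half a percentage point.

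\end{document}
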